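# Graphical model selection with latent variables: a corrected consistency theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Zhao, Fang and Deng (2017) stated a consistency theorem for their $\ell_1$ and trace penalized D-trace estimator. We show that the theorem is false as published, and we prove its full conclusion after two changes. The lower bound on the eigenvalues of the low-rank component gains a factor proportional to $1/\gamma$, where $\gamma$ balances the two penalties. The regularization parameter gains a factor $1/\nu$, where $\nu$ is the irrepresentability margin. Gaussian counterexamples show that neither order can be improved. The proof is one fixed point argument, in which a single congruence handles both the low-rank estimate and its dual certificate. It also gives uniqueness and rank recovery.

**Keywords and phrases:** D-trace loss, Gaussian graphical models, latent variable, low rank, model selection consistency, primal-dual witness.

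**Contents:** 1. Introduction. 2. Methodology. 3. Theoretical analysis. 4. Counterexamples. 5. Conclusion. Appendices A–C.

## 1. Introduction

When a few variables of a sparse Gaussian graphical model are hidden, the precision matrix of the others is a sparse matrix minus a low-rank matrix. Recovering the graph then requires separating the two. Chandrasekaran et al. (2011) gave conditions under which this is possible, and Chandrasekaran et al. (2012) proved that a penalized likelihood estimator recovers the signs of the sparse part and the rank of the low-rank part. Similar results are known for Ising models (Nussbaum and Giesen, 2019), extremal models (Engelke and Taeb, 2024) and indefinite low-rank components (Peng and Shen, 2026). These proofs use the primal-dual witness method (Wainwright, 2009), and much of their work goes into the curvature of the set of low-rank matrices.

Wu et al. (2017), hereafter WZFD, replaced the likelihood by the quadratic D-trace loss of Zhang and Zou (2014) and called the resulting estimator LVD. Their main result, Theorem 4.1, asserts an error bound and sign consistency. Its proof omits the curvature, and the omission affects the statement: there are models that meet every hypothesis and in which both conclusions fail with high probability. The published statement therefore cannot be proved.

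In this paper we give a short proof of a corrected statement. It keeps the irrepresentability and identifiability conditions, the whole range of $\gamma$, the error bound $3\lambda_n/\alpha$, the signal threshold $3\gamma\lambda_n/\alpha$ and the probability $1-2e^{-p}$. Two hypotheses change, and we show that each has to. The only outside tools in the proof are Brouwer's theorem and Bernstein's inequality with a net of the sphere.

Section 2 recalls the estimator and compares our argument with earlier ones. Section 3 states the theorem, Section 4 states the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

For a matrix $A$, the entrywise norms are $\|A\|_1$ and $\|A\|_\infty$, the spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and the pseudoinverse is $A^\dagger$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\mathcal P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. The indicator vector of an index set $\mathcal A$ is $1_{\mathcal A}$. The map $\operatorname{clip}_c$ replaces each entry by the nearest point of $[-c,c]$. Finally,
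$$h_A(M)=\tfrac12(AM+MA),\qquad g_\gamma(D,M)=\max\{\|D\|_\infty/\gamma,\ \|M\|_2\}.$$

### 2.2. The LVD procedure

Let $Y=BX+\varepsilon\in\mathbb R^p$, where $X$ is a centered hidden vector with identity covariance and $\varepsilon\sim\mathcal N(0,(S^*)^{-1})$ is independent of $X$. The covariance $\Sigma=BB^T+(S^*)^{-1}$ of $Y$ satisfies
$$R^*:=\Sigma^{-1}=S^*-L^*,\qquad S^*\succ L^*\succeq0 .$$
Conversely, every such pair $(S^*,L^*)$ arises from a model with Gaussian $X$, by factoring $\Sigma-(S^*)^{-1}$. We assume $L^*\ne0$ and the sub-Gaussian condition
$$\mathsf P(|v^TY|>x)\le\exp(1-x^2/K^2)\quad\text{for all unit vectors }v\text{ and all }x>0.\tag{2.1}$$

Given $n$ independent copies of $Y$, put $\Sigma_n=n^{-1}\sum_iY_{(i)}Y_{(i)}^T$ and $E=\Sigma_n-\Sigma$. The LVD estimator $(\hat S,\hat L)$ minimizes
$$F(S,L)=\tfrac12\operatorname{tr}(R\Sigma_nR)-\operatorname{tr}R+\lambda_n(\gamma\|S\|_1+\operatorname{tr}L)\quad\text{subject to}\quad R=S-L\succ0,\ L\succeq0.\tag{2.2}$$
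The gradient of the loss is $G=h_{\Sigma_n}(R)-I$. Since the constraint $R\succ0$ is open, every solution satisfies
$$\|G\|_\infty\le\gamma\lambda_n,\qquad G_{ij}=-\gamma\lambda_n\operatorname{sign}(S_{ij})\ \text{ if }S_{ij}\ne0,\qquad G\preceq\lambda_nI,\qquad GL=\lambda_nL.\tag{2.3}$$

### 2.3. Relations to other proofs

Chandrasekaran et al. (2012) first study a nonconvex program with a rank constraint. They pass to a convex program on the tangent space at its solution, and then remove the constraints. This requires control of all tangent spaces near the true one. Nussbaum and Giesen (2019) and Engelke and Taeb (2024) follow the same route.

The closest argument to ours is that of Peng and Shen (2026), for a log-determinant loss with a nuclear norm penalty. They parametrize the matrices of fixed rank by a chart and solve the stationarity equations by Brouwer's theorem, a tool used for the graphical lasso by Ravikumar et al. (2011). Their guarantee needs $n$ to grow quadratically in $p$.

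We share their plan, and simplify it by using one change of basis on both the primal and the dual side. Write $L=JL^*J^T$ with $J$ invertible. Then $L$ is positive semidefinite and has the right rank. For $Z=\lambda_nI-G$, we have $\langle Z,L\rangle=\langle J^TZJ,L^*\rangle$, and $Z\succeq0$ exactly when $J^TZJ\succeq0$. This invariance, familiar in semidefinite programming, lets us check optimality at $L^*$ itself.

As a result, the proof needs no auxiliary optimization problem, no second tangent space, and no perturbation bound for eigenvectors or for the subgradient of the nuclear norm. Each remainder is bounded by multiplying spectral norms, and the sample size stays linear in $p$ when the other parameters are fixed.

## 3. Theoretical analysis

### 3.1. Identifiability

The definitions in this subsection are those of WZFD, who adapted them from Chandrasekaran et al. (2012). Let $P$ be the orthogonal projector onto the range of $L^*$, let $Q=I-P$, and put
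$$\Omega=\{D:\operatorname{supp}D\subset\operatorname{supp}S^*\},\qquad T=\{M:QMQ=0\}.$$
Then $\mathcal P_{T^\perp}A=QAQ$, so $\|\mathcal P_{T^\perp}A\|_2\le\|A\|_2$ and $\|\mathcal P_TA\|_2\le2\|A\|_2$.

Write $h=h_\Sigma$. Let $\alpha$ be the largest constant, and $\delta,\beta,\mu,\xi$ the smallest constants, such that for all $D\in\Omega$ and $M\in T$,
$$\begin{aligned}
\|\mathcal P_\Omega h(D)\|_\infty&\ge\alpha\|D\|_\infty,&\qquad\|\mathcal P_Th(M)\|_2&\ge\alpha\|M\|_2,\\
\|\mathcal P_{\Omega^\perp}h(D)\|_\infty&\le\delta\|D\|_\infty,&\|\mathcal P_{T^\perp}h(M)\|_2&\le\delta\|M\|_2,\\
\|h(D)\|_2&\le\beta\|D\|_2,&\|h(M)\|_\infty&\le\beta\|M\|_\infty,\\
\|D\|_2&\le\mu\|D\|_\infty,&\|M\|_\infty&\le\xi\|M\|_2 .
\end{aligned}$$
Since $M=PM+QMP$ on $T$, we have $\xi\le2\max_i\|Pe_i\|_2$.

The irrepresentability and identifiability conditions ask that, for some $\nu\in(0,\frac12)$,
$$\frac\delta\alpha<1-2\nu,\qquad \mu\xi\le\frac12\Big(\frac{\nu\alpha}{(2-\nu)\beta}\Big)^2.\tag{3.1}$$
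The second inequality says exactly that one can choose
$$\gamma\in\Big[\frac{\xi\beta(2-\nu)}{\nu\alpha},\ \frac{\nu\alpha}{2\mu\beta(2-\nu)}\Big].\tag{3.2}$$

### 3.2. Estimation and model selection consistency

Let $\psi_1\le\psi_2$ be the extreme eigenvalues of $\Sigma$. Let $\sigma$ be the least nonzero eigenvalue of $L^*$, and $\theta$ the least modulus of a nonzero entry of $S^*$. The regularization parameter of WZFD is
$$\lambda_n^\circ=\max\Big\{1,\frac1\gamma\Big\}\frac{(3-2\nu)C_K}{\psi_1}\sqrt{\frac pn}.$$

**Theorem 3.1** (Estimation and model selection consistency). *There is a constant $C_K$, depending only on $K$, with the following property. Assume (2.1), (3.1), (3.2) and $3\lambda_n/\alpha<1/\psi_2$, and suppose that*
$$\lambda_n\ge\frac1\nu\,\lambda_n^\circ,\qquad \sigma\ge\frac{8\psi_2}{\alpha\nu\gamma}\cdot\frac{3\lambda_n}\alpha.\tag{3.3}$$
*Then, with probability at least $1-2e^{-p}$, problem (2.2) has a unique solution. It satisfies $\hat S\in\Omega$, $\operatorname{rank}\hat L=\operatorname{rank}L^*$ and*
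$$g_\gamma(\hat S-S^*,\hat L-L^*)\le\frac3\alpha\lambda_n.\tag{3.4}$$
*If also $\theta>3\gamma\lambda_n/\alpha$, then on the same event*
$$\operatorname{sign}(\hat S)=\operatorname{sign}(S^*).\tag{3.5}$$

The proof is in Appendix A. Theorem 4.1 of WZFD, which we call *the published statement*, asserts (3.4) and (3.5) with (3.3) replaced by
$$\lambda_n=\lambda_n^\circ,\qquad\sigma>3\lambda_n/\alpha.\tag{3.6}$$
All other hypotheses agree. In particular, their condition on $\psi_1/\psi_2$ is $3\lambda_n/\alpha<1/\psi_2$ written out.

**Remark 3.1.** The two changes correspond to two errors in Appendix D of WZFD. First, their witness $\bar L$ is confined to $T$ and is treated as a positive semidefinite matrix with tangent space $T$. But a matrix in $T$ can be positive semidefinite only if its range lies in that of $L^*$, whereas the range of the estimator rotates. Second, with $\lambda_n=\lambda_n^\circ$ the last bound in their Step 1 equals $(2-\nu)\lambda_n$, while the argument needs it to be below $\lambda_n$.

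Let $d$ be the largest number of nonzero entries in a row of $S^*$. Substitution in Theorem 3.1 gives the following.

**Corollary 3.1.** *Assume (2.1), (3.1) and (3.2), with $\alpha,\beta,\nu,\psi_1,\psi_2,K$ of constant order and $\gamma\asymp1/d$. Take $\lambda_n=\lambda_n^\circ/\nu$. If $n\gtrsim d^2p$ and $\sigma\gtrsim d^2\sqrt{p/n}$, then with probability at least $1-2e^{-p}$,*
$$g_\gamma(\hat S-S^*,\hat L-L^*)\lesssim d\sqrt{p/n},$$
*and (3.5) holds provided $\theta\gtrsim\sqrt{p/n}$.*

For bounded $d$ these are the rates in Corollary 4.1 of WZFD. For growing $d$ they ask only for $\sigma\gtrsim d\sqrt{p/n}$. We do not decide whether that suffices for this particular choice of $\gamma$.

## 4. Counterexamples

Both examples are Gaussian, have one latent variable, and satisfy (2.1) with $K=3$. The value $C_K>0$ is arbitrary, so no choice of this constant rescues the published statement.

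**Proposition 4.1.** *Fix $C_K>0$ and $\nu=1/4$. Let $p=(500m)^2+2$ and $\gamma=1/(30m)$, and let $s=s_m$ satisfy $s\to\infty$ and $\gamma s\to0$ as $m\to\infty$. For each large integer $m$ there are models, indexed by $n$, with $\sigma/\lambda_n^\circ\to s$ and $\alpha,\beta,\psi_1,\psi_2\to1$, such that for all large $n$:*

1. *every hypothesis of the published statement holds, including the one on $\theta$;*
2. *with probability at least $1-2e^{-p}$, problem (2.2) has a solution, and every solution has $\hat S_{12}>3\gamma\lambda_n/\alpha$, although $S^*_{12}=0$.*

Thus (3.4) and (3.5) both fail. Moreover, the factor $1/\gamma$ in (3.3) cannot be replaced by any function that is $o(1/\gamma)$, since here $1/\nu$ can be absorbed into $C_K$.

In this example, vertices 1 and 2 share $m^2$ neighbors. Shrinking their edges tilts the range of $\hat L$ toward both vertices. This creates an entry $\hat L_{12}\gtrsim\lambda_n^2/\sigma$, which $\hat S$ cancels with a false edge. The dimensions needed are very large, so the example does not bear on the numerical results of WZFD.

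**Remark 4.1.** WZFD write their tail condition for $|Y|$ without specifying a norm. Condition (2.1) is the form needed for the covariance bound that they cite. If $|Y|$ is read as the Euclidean norm, Theorem 3.1 holds a fortiori and Proposition 4.1 still applies. Indeed, dividing $Y$ by $\sqrt p$ makes $K$ absolute in that reading and amounts to multiplying $C_K$ by $p$, and the proof uses only a lower bound on $C_K$.

**Proposition 4.2.** *Fix $C_K>0$ and $0<\nu\le\min\{1/4,\,1/(30C_K)\}$. There are $p$, $\gamma$ and models indexed by $n$, with $\sigma/\lambda_n^\circ\to\infty$, such that for all large $n$ every hypothesis of the published statement holds, as does the eigenvalue condition in (3.3), but (3.4) and (3.5) hold together with probability less than $1-2e^{-p}$.*

So even when the eigenvalue condition is repaired, the stated probability requires a factor of order $1/\nu$ in $\lambda_n$. The propositions are proved in Appendices B and C.

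## 5. Conclusion

The LVD estimator has the properties claimed by WZFD once (3.6) is replaced by (3.3), and neither condition in (3.6) can be kept as it is. Writing the low-rank estimate as a congruence of $L^*$ reduces the proof to one linear estimate and one fixed point. Our first counterexample uses vertices of high degree, and it would be interesting to know how far the eigenvalue condition can be relaxed for graphs without them.

## Appendix A: Proof of Theorem 3.1

Write $\lambda=\lambda_n$, $g=g_\gamma$ and $\rho=\nu/(2-\nu)<1/3$. Condition (3.2) reads
$$\beta\xi\le\rho\alpha\gamma,\qquad2\beta\mu\gamma\le\rho\alpha.\tag{A.1}$$
Since $I\in\Omega$ and $h(I)=\Sigma$, we have $\mu\ge1$ and $\alpha\le\psi_2\le\beta$. Hence
$$\gamma\le\mu\gamma\le1/6,\qquad\xi\le\gamma/3,\qquad\lambda<\alpha/(3\psi_2)\le1/3.\tag{A.2}$$

We need two known estimates and include their proofs. The second is the calculation of Chandrasekaran et al. (2012, Section 3.4), also used by WZFD.

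**Lemma A.1.** *There is an absolute constant $c_0\ge2$ such that, under (2.1) and for $n\ge p$, we have $\|E\|_2\le c_0K^2\sqrt{p/n}$ with probability at least $1-2e^{-p}$.*

*Proof.* For a unit vector $v$, Bernstein's inequality gives $\mathsf P(|v^TEv|>xK^2)\le2e^{-cn\min\{x,x^2\}}$ with $c>0$ absolute. The sphere has a $\frac14$-net of at most $9^p$ points, and $\|E\|_2\le2\max|v^TEv|$ over this net (see Vershynin, 2010, for these facts). Take $x=\frac12c_0\sqrt{p/n}$ with $cc_0/2\ge1+\log9$, and apply the union bound. □

**Lemma A.2.** *For $(D,M)\in\Omega\times T$, put $H=h(D-M)$ and $\mathcal H(D,M)=(\mathcal P_\Omega H,\mathcal P_TH)$. Then*
$$g(D,M)\le\frac3{2\alpha}\,g(\mathcal H(D,M)),\qquad g(\mathcal P_{\Omega^\perp}H,\mathcal P_{T^\perp}H)\le(1-\nu)\,g(\mathcal H(D,M)).$$
*In particular, $\mathcal H$ is a linear bijection of the space of symmetric pairs in $\Omega\times T$.*

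*Proof.* Let $x=g(D,M)$. By (A.1), the cross terms satisfy $\|h(M)\|_\infty/\gamma\le\rho\alpha x$ and $2\|h(D)\|_2\le\rho\alpha x$. The triangle inequality gives
$$g(\mathcal H(D,M))\ge(1-\rho)\alpha x,\qquad g(\mathcal P_{\Omega^\perp}H,\mathcal P_{T^\perp}H)\le(\delta+\rho\alpha)x.$$
Finally, $1-\rho\ge2/3$ and $\delta/\alpha+\rho\le1-2\nu+\rho=(1-\nu)(1-\rho)$. □

*Proof of Theorem 3.1.* Take $C_K=3c_0K^2$. By (3.3), (A.2) and (2.1), we have $C_K\sqrt{p/n}\le\psi_1\le eK^2$, so $n\ge p$. We work on the event of Lemma A.1. Put
$$t=2\lambda/\alpha,\qquad\eta=t/\sigma,\qquad\omega=\nu\gamma\lambda.$$
The two conditions in (3.3) give
$$\|E\|_2\le\psi_1\omega/6,\qquad\psi_2t\eta\le\omega/6,\qquad\eta\le\gamma/24.\tag{A.3}$$
In particular $\Sigma_n\succ0$. Step 1 defines a family of feasible points near $(S^*,L^*)$, Step 2 finds one with a dual certificate, and Step 3 shows that it is the only solution.

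*Step 1: the candidates.* For symmetric $(D,M)\in\Omega\times T$ with $g(D,M)\le t$, define
$$U=(I-\tfrac12P)M(L^*)^\dagger,\qquad J=I+U,\qquad S=S^*+D,\qquad L=JL^*J^T.$$
Since $\|U\|_2\le\eta<1$, the matrix $J$ is invertible, and for every $A$,
$$\|J^TAJ-A\|_2\le3\eta\|A\|_2,\qquad\|JAJ^T-A\|_2\le3\eta\|A\|_2.\tag{A.4}$$
The choice of $U$ makes $UL^*+L^*U^T=MP+PM-PMP=M$. Therefore
$$L=L^*+M+N,\qquad N=(I-\tfrac12P)M(L^*)^\dagger M(I-\tfrac12P),\qquad\|N\|_2\le\eta t.$$
For $R=S-L$ we get $\|R-R^*\|_2\le(\mu\gamma+1+\eta)t\le\frac54t<1/\psi_2$. Hence $R\succ0$, the pair $(S,L)$ is feasible, and $\|R\|_2\le2/\psi_1$.

Let $H=h(D-M)$. Since $h(R^*)=I$, the gradient at $R$ is $G=h(R-R^*)+h_E(R)$. So, by (A.3),
$$G=H+W,\qquad W=h_E(R)-h(N),\qquad\|W\|_\infty\le\|W\|_2\le\omega/2=\nu\gamma\lambda/2.\tag{A.5}$$
Put $Z=\lambda I-G$. As $\lambda\le\psi_2t/2$, we have $\|Z\|_2\le\lambda+\frac54\psi_2t+\omega/3\le2\psi_2t$. By (A.4) and (A.3), we can therefore write
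$$J^TZJ=\lambda I-H-W',\qquad\|W'\|_2\le\omega/2+6\psi_2t\eta\le3\omega/2\le\nu\lambda/4.\tag{A.6}$$
The matrices $W$ and $W'$ are symmetric and depend continuously on $(D,M)$.

*Step 2: the fixed point.* Adjoin a symmetric matrix $V\in\Omega$ with $\|V\|_\infty\le1$, which will be the subgradient of $\|S\|_1$. On the compact convex set of these triples $(D,M,V)$, define the continuous map
$$(D^+,M^+)=\mathcal H^{-1}\big(-\gamma\lambda V-\mathcal P_\Omega W,\ \lambda P-\mathcal P_TW'\big),\qquad V^+=\operatorname{clip}_1(V+S).$$
The last coordinate is the usual projection form of a variational inequality (Kinderlehrer and Stampacchia, 1980).

By (A.5) and (A.6), the argument of $\mathcal H^{-1}$ has $g$-norm at most $(1+\nu/2)\lambda$. Lemma A.2 gives $g(D^+,M^+)\le\frac3{2\alpha}\cdot\frac54\lambda<t$. The map thus sends the set into itself, and by Brouwer's theorem it has a fixed point. There, since $\mathcal P_TI=P$,
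$$V_{ij}=\operatorname{sign}(S_{ij})\ \text{ if }S_{ij}\ne0,\qquad\mathcal P_\Omega G=-\gamma\lambda V,\qquad\mathcal P_T(J^TZJ)=0.$$
On the orthogonal complements, Lemma A.2, (A.5) and (A.6) give
$$g\big(\mathcal P_{\Omega^\perp}G,\ Q(H+W')Q\big)\le(1-\nu)(1+\nu/2)\lambda+\nu\lambda/2=(1-\nu^2/2)\lambda.$$
Consequently,
$$\|G\|_\infty\le\gamma\lambda,\qquad\|\mathcal P_{\Omega^\perp}G\|_\infty<\gamma\lambda,\qquad\langle G,S\rangle=-\gamma\lambda\|S\|_1,\tag{A.7}$$
$$J^TZJ\succeq\tfrac12\nu^2\lambda Q,\qquad\langle Z,L\rangle=\langle J^TZJ,L^*\rangle=0.\tag{A.8}$$

*Step 3: optimality and uniqueness.* Let $(\tilde S,\tilde L)$ be feasible, and put $\Delta=\tilde S-\tilde L-R$. Expanding the quadratic loss and using the equalities in (A.7) and (A.8), we obtain
$$F(\tilde S,\tilde L)-F(S,L)=\tfrac12\operatorname{tr}(\Delta\Sigma_n\Delta)+\big(\gamma\lambda\|\tilde S\|_1+\langle G,\tilde S\rangle\big)+\langle Z,\tilde L\rangle.$$
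All three terms are nonnegative, so $(S,L)$ solves (2.2).

Suppose that all three vanish. The first gives $\Delta=0$, and the second gives $\tilde S\in\Omega$. Write $\tilde L=J(L^*+A)J^T$, where $L^*+A\succeq0$. By (A.8), the third gives $QAQ=0$, that is, $A\in T$. Also $JAJ^T=\tilde L-L=\tilde S-S\in\Omega$. By (A.2)–(A.4),
$$(1-3\eta)\|A\|_2\le\|JAJ^T\|_2\le\mu\|JAJ^T\|_\infty\le\mu(\xi+3\eta)\|A\|_2\le\tfrac16\|A\|_2.$$
Hence $A=0$, and $(\hat S,\hat L)=(S,L)$ is the unique solution.

By construction, $\hat S\in\Omega$, $\operatorname{rank}\hat L=\operatorname{rank}L^*$ and $g(\hat S-S^*,\hat L-L^*)\le(1+\eta)t\le3\lambda/\alpha$. If $\theta>3\gamma\lambda/\alpha$, every nonzero entry of $S^*$ keeps its sign, which proves (3.5). □

## Appendix B: Proof of Proposition 4.1

*The model.* Split $\{3,\dots,p\}$ into a set $\mathcal A$ of size $m^2$ and the rest, $\mathcal B$. Let $\Gamma$ be the identity plus the adjacency matrix of the complete bipartite graph between $\{1,2\}$ and $\mathcal A$. Put
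$$S^*=I+n^{-1/4}(\Gamma-I),\qquad L^*=\sigma uu^T,\qquad u=\frac{1_{\mathcal A\cup\mathcal B}}{500m},\qquad\sigma=s\,\frac{5C_K}{2\gamma}\sqrt{\frac pn}.$$
With $\lambda=\lambda_n^\circ$ we have $\sigma=s\psi_1\lambda$. Also $\mu=\|\Gamma\|_2=1+\sqrt2\,m\le2m$ and $\xi\le1/(250m)$.

Fix $m$ and let $n\to\infty$. The spaces $\Omega$ and $T$ do not change and $\Sigma\to I$, so $\alpha,\beta,\psi_1,\psi_2\to1$ and $\delta\to0$. The interval (3.2) tends to $[7\xi,1/(14\mu)]$, whose interior contains $\gamma$. Moreover $\lambda\to0$, $\sigma/\lambda\to s$ and $\theta/\lambda\to\infty$. This proves assertion 1.

Below, $m$ is large and $n$ is sufficiently large in terms of $m$. Implied constants depend only on a lower bound for $C_K$. We work on the event of Lemma A.1, where $\|E\|_2\lesssim\gamma\lambda$. Note that $\gamma\sqrt p\asymp1$.

*Step 1: rough bounds.* Drop the constraint $R\succ0$ for the moment. The objective is coercive, so it has a minimizer. Let $(S,L)$ be any minimizer, and put $\Delta=S-L-R^*$. Since $\Gamma=\operatorname{sign}(S^*)$,
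$$\|S\|_1-\|S^*\|_1\ge\langle\Gamma,\Delta+L-L^*\rangle+\|\mathcal P_{\Omega^\perp}S\|_1.$$
Thus $F(S,L)\le F(S^*,L^*)$ and $\Sigma_n\succeq I/2$ imply
$$\tfrac14\|\Delta\|_F^2+\gamma\lambda\|\mathcal P_{\Omega^\perp}S\|_1+\lambda\langle I+\gamma\Gamma,L-L^*\rangle\le\|h_E(R^*)+\gamma\lambda\Gamma\|_F\|\Delta\|_F\lesssim\lambda\|\Delta\|_F.$$
As $\|\gamma\Gamma\|_2\le1/15$, it follows that
$$\|\Delta\|_F\lesssim\sqrt s\,\lambda,\qquad\|\mathcal P_{\Omega^\perp}S\|_1\lesssim ms\lambda,\qquad\|L\|_2\le\operatorname{tr}L\lesssim s\lambda.\tag{B.1}$$

For large $n$ this gives $S-L\succ0$, so these minimizers are exactly the solutions of (2.2). It also gives $\|S-S^*\|_\infty<\theta$, so $G_{ij}=-\gamma\lambda$ on the support of $S^*$ by (2.3). Finally,
$$G=\Delta+W,\qquad W=h_{\Sigma_n-I}(\Delta)+h_E(R^*),\qquad\|W\|_2\lesssim\gamma\lambda.$$
For $k\in\mathcal B$ and $i\in\{1,2\}$ we have $G_{ki}=S_{ki}-(L-W)_{ki}$, and (2.3) yields
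$$G_{ki}=-\operatorname{clip}_{\gamma\lambda}\big((L-W)_{ki}\big).\tag{B.2}$$

*Step 2: $L_{11}$ is large.* Let $a=1_{\mathcal A}/m$ and $b=1_{\mathcal B}/(500m)$, both of norm at most one. By (B.1),
$$\|La\|_2\ge b^TLa=b^TL^*a+b^TSa-b^T\Delta a\ge\frac\sigma{501}-O\Big(\frac{s\lambda}m\Big)-O(\sqrt s\,\lambda)\gtrsim s\lambda.$$
The first column of $G$ is $Ge_1=-\lambda a/30+z$, where $z$ vanishes on $\mathcal A$. By (B.2), $\|z\|_2\le\|Le_1\|_2+O(\gamma\lambda)$. Applying $LG=\lambda L$ to $e_1$ gives
$$s\lambda^2\lesssim\frac\lambda{30}\|La\|_2=\|Lz-\lambda Le_1\|_2\lesssim s\lambda\big(\|Le_1\|_2+\gamma\lambda\big).$$
Hence $\|Le_1\|_2\gtrsim\lambda$. Since $L\succeq0$, we get $L_{11}\ge\|Le_1\|_2^2/\|L\|_2\gtrsim\lambda/s$.

*Step 3: the false edge.* For $w=e_1-e_2$ we have $\lambda w^TLw=\sum_k(Gw)_k(Lw)_k$. The terms with $k\in\mathcal A$ vanish. Those with $k\in\{1,2\}$ total at most $4\gamma\lambda(L_{11}+L_{22})$.

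For $k\in\mathcal B$, (B.2) and the monotonicity of clipping give $(Gw)_k((L-W)w)_k\le0$. These terms therefore total at most $\|Gw\|_2\|Ww\|_2\lesssim\gamma\lambda^2$. Thus
$$2L_{12}=L_{11}+L_{22}-w^TLw\ge(1-4\gamma)(L_{11}+L_{22})-O(\gamma\lambda).$$
Now $S_{12}=L_{12}+G_{12}-W_{12}=L_{12}+O(\gamma\lambda)$. Since $\gamma s\to0$, we conclude that $S_{12}/(\gamma\lambda)\gtrsim1/(\gamma s)$, which exceeds $3/\alpha$ for large $m$. □

## Appendix C: Proof of Proposition 4.2

*The model.* Use the graph of Appendix B, now with $|\mathcal A|=q$, and put $\tau=2(1-3\nu)$. Let $\Sigma_0$ be the covariance of
$$Y_2=\sqrt3\,\zeta_2,\qquad Y_k=\zeta_k+\frac{\tau}{3q}Y_2\quad(k\in\mathcal A),\qquad Y_k=\zeta_k\quad(k\in\{1\}\cup\mathcal B),$$
where the $\zeta_k$ are independent standard normal variables. With $\Lambda=\operatorname{diag}(1,3,1,\dots,1)$,
$$\Sigma_0=\Lambda+\frac\tau q(e_21_{\mathcal A}^T+1_{\mathcal A}e_2^T)+\frac{\tau^2}{3q^2}1_{\mathcal A}1_{\mathcal A}^T.$$
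The graph of $\Sigma_0^{-1}$ is the star joining vertex 2 to $\mathcal A$. Set
$$S^*=\Sigma_0^{-1}-n^{-1/4}(e_11_{\mathcal A}^T+1_{\mathcal A}e_1^T),\qquad L^*=n^{-1/4}1_{\mathcal B}1_{\mathcal B}^T/|\mathcal B|,\qquad\gamma=p^{-1/4},\qquad\lambda=\lambda_n^\circ.$$
We choose $q$, then $p$, then $n$ large.

*Step 1: the hypotheses.* As $n\to\infty$, we have $\Sigma\to\Sigma_0$ with $\Omega$ and $T$ fixed, so we compute the constants for $h_0=h_{\Sigma_0}$.

Let $D\in\Omega$ with $\|D\|_\infty=1$. The entries of $h_0(D)-h_\Lambda(D)$ have modulus at most $\tau$ at $(2,2)$, at most $\tau/2$ at $(1,2)$ and $(2,1)$, and $O(1/q)$ elsewhere. Since $3-\tau\ge1$, for large $q$ we get
$$\|\mathcal P_\Omega h_0(D)\|_\infty\ge1-O(1/q),\qquad\|\mathcal P_{\Omega^\perp}h_0(D)\|_\infty\le1-3\nu.$$
The projector $P$ commutes with $\Sigma_0$, so $h_0(T)\subset T$. Also $\|\Sigma_0-\Lambda\|_2=O(q^{-1/2})$. Testing $h_0(M)$ against the leading singular vectors of $M$ gives $\|h_0(M)\|_2\ge(1-O(q^{-1/2}))\|M\|_2$.

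These bounds are uniform in $p$. Fix $q$ so large that $\alpha>1/2$, $\delta/\alpha<1-2\nu$, the spectrum of $\Sigma_0$ lies in $(1/2,4)$, and
$$\kappa:=\frac{\tau}{2+\tau^2/(3q)}\ge1-4\nu.$$
Row sums give $\beta\le5$ and $\mu\le q+1$, while $\xi\le2|\mathcal B|^{-1/2}$. So $\gamma$ is interior to (3.2) for large $p$. The remaining hypotheses hold for large $n$, because $\lambda$ has order $n^{-1/2}$ and $\sigma=\theta=n^{-1/4}$.

*Step 2: a consequence of recovery.* Implied constants may now depend on $\nu$, $q$ and $C_K$, but not on $p$ or $n$. Suppose that the event of Lemma A.1 occurs and that a solution $(S,L)$ satisfies (3.4) and (3.5). Then $\Delta=S-L-R^*$ has $\|\Delta\|_2\lesssim\lambda$. For large $n$,
$$G=h_0(\Delta)+W,\qquad\|W-h_E(R^*)\|_2\le\gamma^2\lambda,\qquad\|W\|_2\lesssim\gamma\lambda.$$

Let $\mathcal C=\{1,2\}\cup\mathcal A$. Since $\Delta_{\mathcal{CB}}=-L_{\mathcal{CB}}$, we have $G_{\mathcal{CB}}=-\frac12((\Sigma_0)_{\mathcal{CC}}+I)L_{\mathcal{CB}}+W_{\mathcal{CB}}$. Taking the trace of the $\mathcal{CC}$ block in $GL=\lambda L$ gives
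$$\lambda\operatorname{tr}L_{\mathcal{CC}}\le(q+2)\gamma\lambda\operatorname{tr}L_{\mathcal{CC}}-\tfrac12\|L_{\mathcal{CB}}\|_F^2+\|W_{\mathcal{CB}}\|_F\|L_{\mathcal{CB}}\|_F.$$
The last two terms total at most $\frac12\|W_{\mathcal{CB}}\|_F^2\lesssim\gamma^2\lambda^2$. Hence $|\Delta_{12}|=|L_{12}|\le\operatorname{tr}L_{\mathcal{CC}}\lesssim\gamma^2\lambda$.

Put $w=e_2-(\kappa/q)1_{\mathcal A}$. The choice of $\kappa$ gives $(I+\Sigma_0)w=(4-\kappa\tau/q)e_2$. As $\Sigma_0e_1=e_1$,
$$e_1^Th_0(\Delta)w=\tfrac12e_1^T\Delta(I+\Sigma_0)w=O(\gamma^2\lambda).$$
By (2.3) and (3.5), $G_{1k}=\gamma\lambda$ for $k\in\mathcal A$, so $e_1^TGw\le(1-\kappa)\gamma\lambda\le4\nu\gamma\lambda$. For large $p$ we conclude that
$$e_1^Th_E(R^*)w\le5\nu\gamma\lambda\le30\nu C_K\sqrt{p/n}\le\sqrt{p/n}.\tag{C.1}$$

*Step 3: the probability.* Write $Y=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal, and put $y=\frac12(I+\Sigma_0^{-1})w$. By the central limit theorem, $\sqrt n\,e_1^Th_E(R^*)w$ converges to a centered normal variable with variance
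$$y^T\Sigma_0y=\tfrac14w^T(\Sigma_0+2I+\Sigma_0^{-1})w\ge\|w\|_2^2\ge1.$$
So (C.1) fails with limiting probability at least $\mathsf P(\mathcal N(0,1)>\sqrt p)$, which exceeds $4e^{-p}$ for large $p$. The event of Lemma A.1 fails with probability at most $2e^{-p}$. Therefore, for large $n$, with probability greater than $2e^{-p}$ no solution satisfies both (3.4) and (3.5). □
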